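# A Short Deterministic Route to the Half-Trek Criterion in Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The half-trek criterion (HTC) is a graphical condition which guarantees that direct effects in a linear structural causal model can be recovered from covariances. Briefs and Bläser [2026] showed that it can be checked in time $\mathcal O(n^3+n^2m_2)$ on mixed graphs with $n$ nodes and $m_2$ directed edges. Their algorithm is randomized and rests on a rank criterion and on polynomial identity testing. We obtain the same bound deterministically from two elementary lemmas on bipartite matchings, both proved in full. Our algorithm performs at most one augmentation per directed edge, and each takes time $\mathcal O(n^2)$. With slightly more bookkeeping, its total running time is $\mathcal O(n^2)$ on graphs with $\mathcal O(n)$ edges.

## 1 Introduction

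Two variables may be correlated because one causes the other or because they share a hidden cause. A *linear structural causal model* (SCM) accounts for both possibilities [Bollen, 1989, Pearl, 2009]. Its variables satisfy $V_j=\sum_i\lambda_{i,j}V_i+\varepsilon_j$, and a graph specifies which effects $\lambda_{i,j}$ may be nonzero and which errors $\varepsilon_j$ may be correlated.

### 1.1 Algorithms for generic identification

An effect is *generically identifiable* if the covariances of the $V_j$ determine it for almost all parameter values. Gröbner bases decide this property [García-Puente et al., 2010], but only on small graphs. Foygel et al. [2012] introduce the half-trek criterion, a sufficient condition that they check in time $\mathcal O(n^5)$ by repeated max-flow computations. Weihs et al. [2018] extend it to subsets of the edges entering a node.

Briefs and Bläser [2026] lower the running time to $\mathcal O(n^3+n^2m_2)\subseteq\mathcal O(n^4)$. They translate the flow condition into a rank condition, evaluate the matrices at a random point modulo a random prime, and maintain one row echelon form per node. Theirs is the closest earlier work, and the only earlier proof of this bound that we know. For the different problem of complete identification in tree-shaped SCMs, van der Zander [2026] has recently removed the need for identity testing.

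### 1.2 Matchings and augmenting paths

Our tools are classical. Ingleton and Piff [1973] encode disjoint directed paths as bipartite matchings, and Lemma 1 is their construction adapted to half-treks. Dai et al. [2026] also use matchings in place of paths, for non-Gaussian causal models. Lemma 2 is the augmenting path argument of Berge [1957]. Paying for a graph search only when the solution grows is a standard device in incremental flow algorithms [Henzinger, 1997, Gupta and Khan, 2018].

### 1.3 Our results

We give a simpler proof of the main result of Briefs and Bläser [2026, Theorems 2–4]. It states that all HTC-identifiable edges of an arbitrary mixed graph can be computed in time $\mathcal O(n^3+n^2m_2)$ on a Word-RAM with $\mathcal O(\log n)$-bit words, with a one-sided error probability that tends to zero. Our Theorem 1 achieves this without randomness or error.

We keep their plan of storing partial work for every node while its set of eligible nodes grows. Our contribution is the observation that this partial work can be a matching. One graph search finds all nodes that could extend the matching, *whether or not they are eligible yet*. The answer remains valid until the matching is extended, and this happens at most once per ingoing edge.

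### 1.4 Organization of the paper

Section 2 defines the criterion, Section 3 proves the two lemmas, and Section 4.1 completes the proof of the main result. That proof depends on nothing after Section 4.1. The remaining parts sharpen the running time and treat the edgewise criterion. Although we do not need the rank criterion of Briefs and Bläser [2026, Theorem 1], Appendix B gives a direct proof of it as well.

## 2 Preliminaries

Let $M=(V,D,B)$ be a mixed graph without self-loops, with directed edges $D$ and bidirected edges $B$. Directed cycles are allowed. We put $n=|V|$, $m_1=|B|$, $m_2=|D|$ and $m=m_1+m_2$. We write $\mathrm{pa}(v)=\{u\mid u\to v\in D\}$ and $N(v)=\{v\}\cup\{u\mid u\leftrightarrow v\in B\}$.

A *half-trek* from $y$ to $w$ has the single node $y$ as its left part. Its right part is a directed walk, possibly of length zero, from a node of $N(y)$ to $w$. The set of all $w$ that admit such a half-trek is $\mathrm{htr}(y)$. One search from $N(y)$ computes it in time $\mathcal O(n+m)$.

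We say that $Y\subseteq V$ is *linked* to $W\subseteq V$ if $|Y|=|W|$ and there are pairwise node-disjoint directed walks $P_y$, $y\in Y$, where $P_y$ starts in $N(y)$ and ends in $W$. In the usual terminology, there is a half-trek system from $Y$ to $W$ with no sided intersection.

Given a set $S$ of identified nodes, the nodes *eligible* for $v$ are

$$I_v(S)=\{y\in V\setminus N(v)\mid y\notin\mathrm{htr}(v)\text{ or }y\in S\}.$$

The *half-trek criterion* starts from $S=\emptyset$ and repeats the following step as long as possible.

> **HTC step.** If $v\notin S$ and some $Y\subseteq I_v(S)$ is linked to $\mathrm{pa}(v)$, add $v$ to $S$.

The sets $I_v(S)$ grow with $S$. By induction, the final set of one run therefore contains every node added in any other run, so all runs end in the same set. The directed edges into this set are called *HTC-identifiable*.

## 3 An equivalent criterion in terms of matchings

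For $W\subseteq V$, we define a bipartite graph $H_W$. One side is $V$. The other side consists of

- a node $a_u$ for each $u\in V\setminus W$, adjacent to $u$ and to the children of $u$, and
- a node $b_y$ for each $y\in V$, adjacent to the nodes of $N(y)$.

This graph has size $\mathcal O(n+m)$. The partner of $b_y$ will tell us where $P_y$ starts, and the partner of $a_u$ where to go after $u$.

For a matching $\mu$ in $H_W$, let $Y(\mu)=\{y\mid \mu\text{ covers }b_y\}$. We call $\mu$ *proper* if it covers every $a_u$. The *trivial matching*, which pairs each $a_u$ with $u$, is proper and leaves exactly $|W|$ nodes of $V$ uncovered.

**Lemma 1.** *$Y$ is linked to $W$ if and only if $H_W$ has a proper matching $\mu$ that covers $V$ and satisfies $Y(\mu)=Y$.*

*Proof.* $\Rightarrow$: By removing cycles, we may assume that the $P_y$ are paths. They are disjoint and there are $|W|$ of them, so $W$ is exactly the set of their last nodes. For $y\in Y$, match $b_y$ to the first node of $P_y$. For $u\notin W$, match $a_u$ to the successor of $u$ if $u$ lies on one of the paths, and to $u$ otherwise. Every node of $V$ receives exactly one partner.

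$\Leftarrow$: Counting the edges of $\mu$ gives $n=(n-|W|)+|Y|$, so $|Y|=|W|$. For $y\in Y$, let $x_0\in N(y)$ be the partner of $b_y$. As long as $x_i\notin W$, let $x_{i+1}$ be the partner of $a_{x_i}$.

Suppose that $x_i=x'_j$ in the sequences of $y$ and $y'$. This node has only one partner, so either $i=j=0$ and $y=y'$, or $i,j>0$ and $x_{i-1}=x'_{j-1}$. By induction, $i=j$ and $y=y'$. Thus the sequences are pairwise disjoint and repeat no node. In particular, they are finite and end in $W$. Since $x_{i+1}\ne x_i$ is adjacent to $a_{x_i}$, it is a child of $x_i$, so the sequences are directed paths. □

Let $\mu$ be proper. An *augmenting path* starts at an uncovered node of $V$, alternates between edges outside and inside $\mu$, and ends at an uncovered node $b_y$. Define

$$R(\mu)=\{y\in V\mid\text{some augmenting path ends at }b_y\}.$$

This definition makes no reference to eligibility.

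**Lemma 2.** *Let $\mu$ be a proper matching in $H_W$.*

1. *$R(\mu)$ can be computed in time $\mathcal O(n+m)$.*
2. *Given $y\in R(\mu)$, we can compute in time $\mathcal O(n+m)$ a proper matching $\mu'$ with $|\mu'|=|\mu|+1$ and $Y(\mu')=Y(\mu)\cup\{y\}$. We call this augmenting $\mu$ by $y$.*
3. *If $\mu$ does not cover $V$ but a matching $\nu$ does, then $R(\mu)\cap Y(\nu)\neq\emptyset$.*

*Proof.* Orient the edges of $\mu$ towards $V$ and all other edges away from $V$. The augmenting paths are then the directed paths from an uncovered node of $V$ to an uncovered $b_y$. A single search from the set of uncovered nodes of $V$ finds $R(\mu)$, together with a path to any chosen endpoint $b_y$. Exchanging matching and non-matching edges along this path keeps all covered nodes covered and additionally covers its two ends. This proves parts 1 and 2.

For part 3, take $x\in V$ not covered by $\mu$. In the symmetric difference of $\mu$ and $\nu$, all degrees are at most two and $x$ has degree one. So the component of $x$ is a path that alternates between $\nu$ and $\mu$, beginning with $\nu$. Its other end $z$ is covered by only one of the two matchings. The path enters $V$ only through edges of $\mu$, and $\nu$ covers $V$, so $z\notin V$. Hence $z$ is covered by $\nu$ and not by $\mu$. As $\mu$ is proper, $z=b_y$ for some $y$, and $y\in R(\mu)\cap Y(\nu)$. □

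## 4 A deterministic algorithm to check the half-trek criterion

For each node $v$, Algorithm 1 stores a proper matching $\mu_v$ in $H_{\mathrm{pa}(v)}$ and the set $R_v=R(\mu_v)$.

> **Algorithm 1** HTC by augmentation
>
> **Input:** A mixed graph $M=(V,D,B)$
> **Output:** The HTC-identifiable edges
>
> 1. For each $v\in V$, compute $\mathrm{htr}(v)$, let $\mu_v$ be the trivial matching in $H_{\mathrm{pa}(v)}$, and set $R_v:=R(\mu_v)$.
> 2. $S:=\{v\mid\mathrm{pa}(v)=\emptyset\}$.
> 3. **while** there are $v\in V$ and $y\in R_v\cap I_v(S)$ **do**
> 4. &emsp; Augment $\mu_v$ by $y$ and set $R_v:=R(\mu_v)$.
> 5. &emsp; If $\mu_v$ covers $V$, add $v$ to $S$.
> 6. Output the directed edges into $S$.

### 4.1 Correctness and running time

**Theorem 1.** *On every mixed graph, Algorithm 1 outputs exactly the HTC-identifiable edges. It is deterministic and takes time $\mathcal O(n^3+n^2m_2)$ on a Word-RAM with $\mathcal O(\log n)$-bit words. This is $\mathcal O(n^4)$ in general and $\mathcal O(n^3)$ for $m_2\in\mathcal O(n)$.*

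*Proof.* Between iterations, $S$ consists of the nodes $v$ for which $\mu_v$ covers $V$. Moreover, $Y(\mu_v)\subseteq I_v(S)$, because we only augment by eligible nodes and these stay eligible. By Lemma 1, every insertion into $S$ is therefore an HTC step.

Suppose that after the loop an HTC step is still possible, say for $v\notin S$ and $Y\subseteq I_v(S)$. Lemma 1 gives a matching $\nu$ in $H_{\mathrm{pa}(v)}$ that covers $V$ and has $Y(\nu)=Y$. By part 3 of Lemma 2, $R_v$ contains a node of $Y$. Then the loop would not have stopped. So the output is correct.

Each augmentation of $\mu_v$ covers one more node of $V$, and initially only $|\mathrm{pa}(v)|$ are uncovered. Hence there are at most $\sum_v|\mathrm{pa}(v)|=m_2$ iterations. We store $S$ and all $N(v)$, $\mathrm{htr}(v)$ and $R_v$ as Boolean arrays, so line 3 can try all pairs $(v,y)$ in time $\mathcal O(n^2)$. By Lemma 2, lines 4 and 5 take time $\mathcal O(n+m)\subseteq\mathcal O(n^2)$. The lines outside the loop take time $\mathcal O(n(n+m))\subseteq\mathcal O(n^3)$. Only bits, counters and indices are stored, and these fit into $\mathcal O(\log n)$ bits. □

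### 4.2 Comparison to the randomized algorithm

The proof of Briefs and Bläser has three parts.

- It relates half-trek systems to ranks of symbolic matrices, using the trek rule, Menger's theorem and a nonvanishing lemma of Weihs et al. [2018].
- It shows that these ranks survive random evaluation, using degree and coefficient bounds, the Schwartz–Zippel lemma and the prime number theorem.
- It accounts for computing the covariance matrix, forming the rows and eliminating them.

Lemmas 1 and 2 and the count of augmentations replace all three. The two proofs share only the argument that eligibility is monotone.

Their reason for turning to ranks is that an unsuccessful max-flow computation has to be repeated later. Algorithm 1 never attempts an augmentation that fails. A node $v$ simply waits, without further searches, until a member of $R_v$ becomes eligible.

For an example, take $0\to1\to2$ and $0\leftrightarrow2$. Initially, $S=\{0\}$ and $R_2=\{0,1,2\}$, but $I_2(S)=\emptyset$, so node 2 waits. Augmenting $\mu_1$ by $0$ identifies node 1, which thereby becomes eligible for node 2. The stored set $R_2$ now shows that $\mu_2$ can be augmented by $1$.

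We have not implemented the algorithm, so our running time comparisons are asymptotic.

### 4.3 Sharper running times

Trying all pairs in line 3 is convenient but unnecessary.

**Proposition 1.** *Algorithm 1 can be run in time $\mathcal O((n+m_2)(n+m))$, which is $\mathcal O(n^2)$ for $m\in\mathcal O(n)$.*

*Proof.* For each $u$, store one element of $R_u\cap I_u(S)$ if there is one. Line 3 then takes time $\mathcal O(n)$. After an iteration for $v$, recompute the entry of $v$ in time $\mathcal O(n)$. For $u\ne v$, the set $R_u$ is unchanged and $I_u(S)$ gains at most the node $v$, so one constant-time test updates the entry of $u$. Each iteration now costs $\mathcal O(n+m)$. □

For dense graphs, a known online matching algorithm gives a further improvement. The proof is in Appendix A.

**Proposition 2.** *The HTC-identifiable edges can be computed deterministically in time $\mathcal O(n^{3/2}(n+m))\subseteq\mathcal O(n^{7/2})$.*

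### 4.4 Edgewise HTC

A *trek* from $y$ to $x$ consists of a left part, which is a directed walk from some node $p$ to $y$, and a right part, which is a directed walk from some $q\in N(p)$ to $x$. Let $K\subseteq D$ be a set of identified edges. We call a trek *open* unless its left part has a last edge and that edge lies in $K$. For $W\subseteq\mathrm{pa}(v)$, put

$$U_{v,W}=W\cup\{s\mid s\to v\in K\}.$$

A node $y\notin N(v)$ is *eligible for $(v,W)$* if the right part of every open trek from $y$ to $v$ ends with an edge $s\to v$ with $s\in U_{v,W}$.

The edgewise HTC of Weihs et al. [2018] starts from $K=\emptyset$. Whenever a set of nodes eligible for $(v,W)$ is linked to $W$, it adds the edges from $W$ to $v$ to $K$. Keeping one matching per pair $(v,W)$ yields the bound of Briefs and Bläser [2026, Lemma 5] without randomness. Appendix A contains the details.

**Proposition 3.** *The edgewise HTC can be computed deterministically in time $\mathcal O(2^d(n^3+n^2m_2))$, where $d$ is the maximum indegree.*

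## A Proofs for the extensions

*Proof of Proposition 2.* We use the following theorem of Bosek et al. [2014]. Suppose that one side of a bipartite graph is given and the nodes of the other side arrive one at a time with their edges. Then a maximum matching can be maintained deterministically in total time $\mathcal O((r+e)\sqrt r)$, where the final graph has $r$ nodes and $e$ edges.

Start with $S=\emptyset$ and run one copy of this algorithm on $H_{\mathrm{pa}(v)}$ for each $v$. The side $V$ is given, the $a_u$ arrive first, and $b_y$ arrives once $y\in I_v(S)$. Add $v$ to $S$ when its matching covers $V$.

If some $Y\subseteq I_v(S)$ is linked to $\mathrm{pa}(v)$, then a matching covering $V$ exists by Lemma 1. Conversely, let $\nu$ cover $V$ with $Y(\nu)\subseteq I_v(S)$. Repeated use of parts 3 and 2 of Lemma 2 turns the trivial matching into a proper matching $\mu$ that covers $V$ and has $Y(\mu)\subseteq Y(\nu)$. By Lemma 1, $Y(\mu)$ is linked to $\mathrm{pa}(v)$. So the procedure performs HTC steps until none is left.

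Each of the $n$ copies takes time $\mathcal O((n+m)\sqrt n)$. Computing and updating the sets $I_v(S)$ takes time $\mathcal O(n(n+m))$ in total. □

*Proof of Proposition 3.* We assume that a word can address the tables below. For each pair $(v,W)$ with $\emptyset\ne W\subseteq\mathrm{pa}(v)$, store a matching $\mu_{v,W}$ in $H_W$, initially trivial, and the set $R(\mu_{v,W})$. Call a triple $(y,v,W)$ *ready* if $y\in R(\mu_{v,W})$ and $y$ is eligible for $(v,W)$. While there is a ready triple, augment $\mu_{v,W}$ by $y$ and recompute $R(\mu_{v,W})$. When $\mu_{v,W}$ covers $V$, add the edges from $W$ to $v$ to $K$.

Eligibility is monotone in $K$, so by Lemma 1 every addition to $K$ is a step of the edgewise HTC. At termination, suppose that a set of nodes eligible for $(v,W)$ is linked to $W$. Then $\mu_{v,W}$ covers $V$, since otherwise Lemma 1 and part 3 of Lemma 2 would give a ready triple. Hence no step can enlarge $K$.

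There are at most $2^dn$ pairs and at most $\sum_{v,W}|W|\le2^dm_2$ augmentations. Each initialization and each augmentation costs $\mathcal O(n^2)$.

It remains to maintain eligibility. The left part of an open trek from $y$ can start at $y$, or at any node with a directed walk to a parent $h$ of $y$ such that $h\to y\notin K$. Let $X_y$ be the union of the sets $N(p)$ over these starting nodes $p$. Let $Z_y\supseteq X_y$ be the set of nodes reachable from $X_y$ by directed walks. Both sets can be found in time $\mathcal O(n+m)$. The node $y$ is eligible for $(v,W)$ if and only if

$$v\notin X_y\quad\text{and}\quad\mathrm{pa}(v)\cap Z_y\subseteq U_{v,W}.$$

This test takes time $\mathcal O(n)$, so the initial table for all triples costs $\mathcal O(2^dn^3)$.

When $K$ gains edges into a node $u$, we only have to recompute $X_u$ and $Z_u$ and retest the $\mathcal O(2^dn)$ triples with $y=u$ or $v=u$. This costs $\mathcal O(2^dn^2)$ and happens at most $m_2$ times. Finally, we keep the ready triples in a doubly linked list, at constant cost per changed table entry. □

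## B A direct proof of the rank criterion

Let $\Lambda$ have an indeterminate $\lambda_{u,x}$ for each $u\to x\in D$, and let the symmetric matrix $\Omega$ have an indeterminate $\omega_{p,q}=\omega_{q,p}$ whenever $q\in N(p)$. All other entries are zero. With $\Gamma=(I-\Lambda)^{-1}$, the covariance matrix is $\Sigma=\Gamma^T\Omega\Gamma$. Parameter values are real, with $I-\Lambda$ invertible and $\Omega$ positive definite. An edge is generically identifiable if, for almost all values $(\Lambda,\Omega)$, its coefficient is the same in all $(\Lambda',\Omega')$ that produce the same $\Sigma$.

For $K\subseteq D$, obtain $\Lambda_K$ from $\Lambda$ by setting the entries outside $K$ to zero, and define

$$C^K=(I-\Lambda_K)^T\Sigma,\qquad\text{that is,}\qquad C^K_{y,x}=\sigma_{y,x}-\sum_{h\to y\in K}\lambda_{h,y}\sigma_{h,x}.$$

The matrix used by Briefs and Bläser is $C^D_{Y,W}=(\Omega\Gamma)_{Y,W}$.

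The next lemma combines their Lemma 1 with Lemma 4.3 of Weihs et al. [2018]. The proof of $3\Rightarrow1$ is the linear-algebraic form of the Ingleton–Piff correspondence; compare Ardila [2007]. The idea of isolating a monomial through an extremal half-trek system goes back to Foygel et al. [2012].

**Lemma 3.** *For $Y=\{y_1,\dots,y_k\}$ and $W=\{w_1,\dots,w_k\}$, the following are equivalent, with determinants taken as rational functions.*

1. *$Y$ is linked to $W$.*
2. *$\det C^K_{Y,W}\ne0$ for every $K\subseteq D$.*
3. *$\det C^D_{Y,W}\ne0$.*

*Proof.* $2\Rightarrow3$ is immediate.

$3\Rightarrow1$: Form an $n\times n$ matrix $F$ whose row $b_y$, for $y\in Y$, is row $y$ of $\Omega$, and whose row $a_u$, for $u\notin W$, is row $u$ of $I-\Lambda$. Its nonzero entries correspond to edges of $H_W$. Listing the columns in $W$ first, we have

$$F\Gamma=\begin{pmatrix}C^D_{Y,W}&*\\0&I\end{pmatrix}.$$

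Hence $\det F\neq0$. A nonzero term of its Leibniz expansion is a matching as in Lemma 1.

$1\Rightarrow2$: For $x\in V^k$, let $g(x)=\det(\Gamma_{x_i,w_j})_{i,j}$. Call $x$ *good* if $g(x)\neq0$ and $x_i\in N(y_i)$ for all $i$. The first nodes of disjoint paths $P_{y_1},\dots,P_{y_k}$ form a good tuple. Indeed, setting $\lambda=1$ on the paths and $\lambda=0$ elsewhere turns $(\Gamma_{x_i,w_j})$ into a permutation matrix.

Choose a good $x$ with as many *fixed* indices as possible, where $i$ is fixed if $x_i=y_i$. The $k$ variables $\omega_{y_i,x_i}$ are distinct. Otherwise $x_i=y_j$ and $x_j=y_i$ for some $i\ne j$, and swapping $x_i$ with $x_j$ would give a good tuple with more fixed indices.

Write $C^K=T\Omega\Gamma$ with $T=(I-\Lambda_K)^T\Gamma^T$. Neither $T$ nor $\Gamma$ involves $\Omega$. We have $C^K_{y,w}=\sum_{(p,q)}T_{y,p}\,\omega_{p,q}\,\Gamma_{q,w}$, where the sum is over the ordered pairs with $q\in N(p)$. The Cauchy–Binet formula gives

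$$\det C^K_{Y,W}=\sum_{\{(p_1,q_1),\dots,(p_k,q_k)\}}\det(T_{y_i,p_j})_{i,j}\;g(q_1,\dots,q_k)\prod_{i=1}^k\omega_{p_i,q_i},$$

where the sum is over the $k$-element sets of such pairs.

A set that contributes to the monomial $\prod_i\omega_{y_i,x_i}$ can be numbered so that $(p_i,q_i)$ is $(y_i,x_i)$ or $(x_i,y_i)$ for each $i$. If $q=(q_1,\dots,q_k)$ differs from $x$, then it has more fixed indices than $x$. It is therefore not good, which forces $g(q)=0$. So the coefficient of the monomial is $\det(T_{Y,Y})\,g(x)$. This is nonzero, because $T=I$ at $\Lambda=0$. □

**Theorem 2** (Briefs and Bläser, 2026, Theorem 1)**.** *Let $K$ be a set of generically identifiable edges, let $W\subseteq\mathrm{pa}(v)$, and let $Y$ consist of $|W|$ nodes eligible for $(v,W)$. Then $\det C^D_{Y,W}\ne0$ if and only if $Y$ is linked to $W$. In this case, all edges from $W$ to $v$ are generically identifiable.*

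*Proof.* The equivalence is part of Lemma 3. Expanding $\Gamma=\sum_{t\ge0}\Lambda^t$ shows that $\sigma_{y,x}$ is the total weight of the treks from $y$ to $x$ [Wright, 1934]. Here a trek whose parts start at $p$ and $q$ has weight $\omega_{p,q}$ times the product of the coefficients along both parts. Consequently, $C^K_{y,x}$ is the total weight of the open treks from $y$ to $x$.

For $y\in Y$, eligibility says that the open treks from $y$ to $v$ are exactly the open treks from $y$ to some $s\in U_{v,W}$, extended by $s\to v$. Thus

$$C^K_{y,v}=\sum_{s\in U_{v,W}}C^K_{y,s}\,\lambda_{s,v}\qquad(y\in Y).\tag{1}$$

This identity of power series is an identity of rational functions, so it holds at all parameter values.

For almost all $(\Lambda,\Omega)$, the matrix $\Sigma$ determines $\Lambda_K$, and $C^K_{Y,W}$ is invertible by Lemma 3. Any $(\Lambda',\Omega')$ with the same $\Sigma$ then has the same $\Lambda_K$ and hence the same $C^K$. Subtracting the two instances of (1) yields $C^K_{Y,W}\,(\lambda_{w,v}-\lambda'_{w,v})_{w\in W}=0$. Therefore $\lambda_{w,v}=\lambda'_{w,v}$ for all $w\in W$. □
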